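\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pol}{\operatorname{polar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mesh-Independent Proximal Method over the Stiefel Manifold and Nearly Linear Smoothed Complexity for a Fixed Number of Compressed Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
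We study composite problems over the Stiefel manifold whose objective contains a positive semidefinite quadratic form of arbitrarily large norm. The model case is the compressed modes problem on a periodic dyadic grid with $n$ points. The dimension $d$, the number of modes, the continuum $\ell_1$ weight and a bound on the potential are kept fixed. From any initial point of bounded energy, a proximal Newton-type method reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, uniformly in $n$. Each iteration takes $O(n\log^3(n/\epsilon))$ arithmetic operations. After a small random low-frequency linear perturbation of the objective, the expected number of iterations is $O(\log(1/\epsilon))$, and the perturbed problem is solved to \emph{global} accuracy $\epsilon$ in $O(n\log^5(n/\epsilon))$ expected operations. Without perturbation, the cost of global minimization is nearly linear in $n$ and polynomial in $1/\epsilon$. In contrast, proximal methods with diagonal metrics, including ManPG and ManPQN, need $\Omega(n^{1/d})$ iterations from some initial points of bounded energy.
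\end{abstract}

\section{Introduction}\label{s1}

This paper concerns problems of the form
\begin{equation}\label{prob}
\min_{X\in\M}\ F(X):=\tr(X^TLX)+g(X)+h(X)-\ip{W}{X},
\end{equation}
where $\M=\{X\in\R^{n\times r}:X^TX=I_r\}$ is the Stiefel manifold. The matrix $L$ is symmetric positive semidefinite, $g$ is smooth, and $h$ is convex. The linear term is an optional perturbation, and $W=0$ is allowed. Our interest is in the case where $n$ and $\|L\|_2$ are large.

The main example is the compressed modes (CM) problem of Ozoli\c{n}\v{s} et al.\ \cite{cm}, which seeks localized orthonormal functions of low energy for a Schr\"odinger operator. Discretize the unit torus by the grid $(\mathbb Z/m\mathbb Z)^d$, where $m\ge2$ is a power of two and $n=m^d$. With
\[
\En_m(y):=\sum_x\sum_{a=1}^d(y_{x+e_a}-y_x)^2,
\]
the CM problem is \eqref{prob} with
\begin{equation}\label{cmp}
y^TLy=m^2\En_m(y),\qquad g(X)=\sum_{x,j}v_xX_{xj}^2,\qquad h(X)=\frac{\mu}{\sqrt n}\|X\|_1 .
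\end{equation}
Here $0\le v_x\le\bar v$ is the potential and $\mu>0$. The factor $n^{-1/2}$ is the quadrature weight under which all grids discretize the same continuum problem.

A standard solver is the proximal gradient method ManPG of Chen et al.\ \cite{manpg}. Write $f=F-h$. Methods of this type compute
\begin{equation}\label{general}
V_k=\mathop{\arg\min}_{V\in{\rm T}_{X_k}\M}\Big\{\ip{\nabla f(X_k)}{V}+\tfrac12\ip{V}{\mathcal B_kV}+h(X_k+V)\Big\}
\end{equation}
and retract a multiple of $V_k$. In ManPG, $\mathcal B_k$ is a multiple of the identity. Huang and Wei \cite{hw} use diagonal weights. The ManPQN method of Wang and Yang \cite{wy} takes the diagonal of a damped LBFGS matrix. Inexact solution of the subproblem is analyzed in \cite{zheng}, and Newton-type methods with fast local convergence under regularity conditions are given in \cite{rpn,ch}.

The complexity bounds in \cite{manpg,wy,zheng} depend on the Lipschitz constant of $\nabla f$, which is of order $n^{2/d}$ for \eqref{cmp}. They also concern stationary points only. The experiments in \cite[Table 1]{wy} suggest that a better metric may remove the dependence on $n$. As the grid is refined, the iteration count of ManPG grows quickly, while that of ManPQN does not. Wang and Yang also identify the cost of large subproblems as the main obstacle. These observations raise three questions. Can the iteration count be made independent of the mesh? Can a diagonal metric achieve this? Can the whole computation take nearly linear time?

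We answer these questions for \eqref{cmp} with $d,r,\mu,\bar v$ fixed.
\begin{enumerate}
\item[(1)] With the metric $2(L+\beta I)$ for a suitable constant $\beta$, an $\epsilon$-stationary point is reached from any initial point of bounded energy in $O(\epsilon^{-2})$ iterations, uniformly in $n$. Each iteration costs $O(n\log^3(n/\epsilon))$ operations.
\item[(2)] Let $W$ be uniformly distributed in a ball of fixed, arbitrarily small radius in a low-frequency space of dimension $p=O(1)$. Then the expected number of iterations is $O(\log(1/\epsilon))$, uniformly in $n$.
\item[(3)] For such $W$, a feasible point with $F\le\min_\M F+\epsilon$ is found in $O(n\log^5(n/\epsilon))$ expected operations. For $W=0$, the same algorithm takes $O(n\epsilon^{-p/2}\log^4(n/\epsilon))$ operations.
\item[(4)] From certain initial points of bounded energy, every method \eqref{general} with diagonal metrics, the polar or QR retraction, and $F(X_k)\le F(X_0)$ needs $\Omega(n^{1/d})$ iterations to reach a fixed accuracy. This holds for $W=0$ and for all small $W$ as in (2).
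\end{enumerate}
No constraint qualification, strict complementarity or second-order condition is assumed. The iteration bounds behind (1)--(3) hold for the general problem \eqref{prob} under Assumption \ref{ass}, and they involve only the low end of the spectrum of $L$. To our knowledge, neither a mesh-independent iteration bound nor a polynomial-time global guarantee was previously available for the CM problem. These are complexity results, and their constants are large. Those in (2) and (3) grow at least exponentially with $p$.

Several ingredients have precedents. Sobolev metrics are well established for smooth problems with orthogonality constraints \cite{hp,aps}. Searching over a few nonconvex directions goes back at least to Vavasis \cite{vav}, and Kelner and Nikolova \cite{kn} give a smoothed analysis of low-rank quasi-concave minimization. Generic linear perturbations of semialgebraic problems are studied in \cite{dil}. Since we need uniformity in $n$, we use instead a volume estimate based on Minty's parametrization \cite{minty}.

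Our subproblem is of obstacle type, and multigrid methods for such problems have a long history \cite{korn}. Almost-linear algorithms for convex network flows are given in \cite{flow}. For $d\ge2$, our solver follows the scheme of preconditioning, elimination and compression introduced by Chen, Peng and Wang \cite{cpw} for flow diffusion. We give a short deterministic version for grids. For $d=1$ we use the data structure of \cite{act}.

Section \ref{s2} fixes the notation. Section \ref{s3} describes the algorithms and the subproblem solver, and section \ref{s4} proves the iteration bounds. Section \ref{s5} gives the total cost and the lower bound for the CM problem. Section \ref{s6} lists what remains open.

\section{Notations and Preliminaries}\label{s2}

We write $\ip XY=\tr(X^TY)$, $\|X\|^2=\ip XX$ and $\|X\|_L^2=\ip X{LX}$. The tangent space at $X\in\M$ is ${\rm T}_X\M=\{V:X^TV+V^TX=0\}$. Its orthogonal complement is $\{X\Lambda:\Lambda=\Lambda^T\}$ \cite{ams}. If $Y$ has full column rank, then $\pol(Y)=Y(Y^TY)^{-1/2}$ is the point of $\M$ nearest to $Y$. We put $F^*=\min_\M F$, and we always take $0<\epsilon\le1/2$.

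The following assumption is in force throughout.

\begin{assumption}\label{ass}
There is a number $A\ge r$ with the following properties.
\begin{enumerate}
\item[(1)] The sum of the $r$ smallest eigenvalues of $L$ is at most $A$.
\item[(2)] Both $\nabla g$ and the convex function $h$ are $A$-Lipschitz on $\R^{n\times r}$.
\item[(3)] On $\M$, we have $0\le g\le A$, $0\le h\le A$ and $\|\nabla g\|\le A$.
\end{enumerate}
\end{assumption}

Fix an energy level $E\ge40A$, and set
\begin{equation}\label{const}
\bar E=E+A,\qquad b=9\bar E,\qquad \beta=7b .
\end{equation}
Let $P$ be the spectral projector of $L$ for the eigenvalues below $2b$. Define
\[
K=\operatorname{rank}P,\qquad \W=\{Z\in\R^{n\times r}:PZ=Z\},\qquad p=\dim\W=Kr .
\]
We always assume that $W\in\W$ and $\|W\|\le1$. Then $|\ip WX|\le A$ on $\M$, so
\begin{equation}\label{basic}
F(X)\ge\|X\|_L^2-A\quad\text{on }\M,\qquad F^*\le4A .
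\end{equation}
For $0<\sigma\le1$, we call $W$ \emph{$\sigma$-random} if it is uniformly distributed in the ball $\{W\in\W:\|W\|\le\sigma\}$. Constants in $O(\cdot)$ depend only on $A$, $E$ and an upper bound for $K$. For the CM problem they may also depend on $d$.

For \eqref{cmp}, the eigenvectors of $L$ are the Fourier modes with frequencies $\xi\in\mathbb Z^d$, $-m/2<\xi_a\le m/2$. The eigenvalues are
\begin{equation}\label{eig}
\sum_{a=1}^d4m^2\sin^2(\pi\xi_a/m)\in\big[16|\xi|^2,\ 4\pi^2|\xi|^2\big].
\end{equation}
Moreover, $h$ is $\mu\sqrt r$-Lipschitz. Hence Assumption \ref{ass} holds with $A=A(d,r,\mu,\bar v)$, and $K\le(1+\sqrt{b/2})^d$ for every $m$. The projector $P$ commutes with translations, so its diagonal entries equal $K/n$. It follows that
\begin{equation}\label{small}
|W_{xj}|\le\|W\|\sqrt{K/n}.
\end{equation}
Thus a small $W$ slightly changes the $\ell_1$ weights given to positive and negative entries.

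In operation counts, real arithmetic, comparisons and factorizations of matrices of fixed size have unit cost.

The next lemma explains why no bound on $\|L\|_2$ is needed.

\begin{lemma}\label{l21}
Let $X\in\M$, $V\in{\rm T}_X\M$, $Y=X+V$ and $X^+=\pol(Y)$. Then
\[
\|X^+\|_L\le\|Y\|_L,\qquad \|X^+-Y\|\le\tfrac12\|V\|^2,\qquad \|X^+-X\|\le2\|V\| .
\]
\end{lemma}

\begin{proof}
We have $Y^TY=I+V^TV\succeq I$. Therefore
\[
\|X^+\|_L^2=\tr\big((Y^TY)^{-1}Y^TLY\big)\le\|Y\|_L^2 .
\]
If $t_i$ are the singular values of $V$, then those of $Y-X^+$ are $\sqrt{1+t_i^2}-1\le\min\{t_i,t_i^2/2\}$. This gives the other two bounds.
\end{proof}

\section{Proximal Method with a Sobolev Metric}\label{s3}

\subsection{The Algorithms}

For $z\in\W$, define the anchored objective
\[
F^z(X)=F(X)+b\|PX-z\|^2 .
\]
Let $G$ denote either $F$, in which case $\theta=0$, or $F^z$, in which case $\theta=1$. Thus
\[
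G=\|\cdot\|_L^2+\psi+h,\qquad \psi(X)=g(X)-\ip WX+\theta b\|PX-z\|^2 .
\]
At $X\in\M$ we use the model
\begin{equation}\label{model}
\phi_X(V)=\|X+V\|_L^2+\psi(X)+\ip{\nabla\psi(X)}V+h(X+V)+\beta\|V\|^2 .
\end{equation}
Minimizing it over ${\rm T}_X\M$ is the subproblem \eqref{general} for $G$ with $\mathcal B_k=2(L+\beta I)$. Let $V_X$ be the minimizer. Since $\phi_X(0)=G(X)$, strong convexity gives
\begin{equation}\label{D}
D(X):=G(X)-\phi_X(V_X)\ge\|V_X\|_L^2+\beta\|V_X\|^2 .
\end{equation}
With $Y=X+V_X$, the optimality condition reads
\begin{equation}\label{kkt}
2LY+\nabla\psi(X)+\Xi+2\beta V_X=2X\Lambda,\qquad \Xi\in\partial h(Y),\quad\Lambda=\Lambda^T .
\end{equation}
In particular, $D(X)=0$ exactly when $X$ is a stationary point.

\begin{definition}
A point $X\in\M$ is \emph{$\epsilon$-stationary} for \eqref{prob} if $D(X)\le\epsilon^2$ for $G=F$.
\end{definition}

By \eqref{D}, such a point has $\|V_X\|\le\epsilon$ and $\|V_X\|_L\le\epsilon$. For the CM problem these are the discrete $L^2$ norm and $H^1$ seminorm of the step, so the criterion has the same meaning on every mesh.

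\begin{algo}\label{a1}
The input is $G$, a tolerance $\eta>0$, and $X_0\in\M$ with $G(X_0)\le E$. For $k=0,1,\dots$:
\begin{enumerate}
\item Find $V_k\in{\rm T}_{X_k}\M$ with $\phi_{X_k}(V_k)\le\phi_{X_k}(V_{X_k})+\eta/2$.
\item If $G(X_k)-\phi_{X_k}(V_k)\le\eta/2$, return $X_k$.
\item Set $X_{k+1}=\pol(X_k+V_k)$.
\end{enumerate}
\end{algo}

The second algorithm searches over the anchor $z$. We identify $\W$ with $\R^p$ through an orthonormal basis.

\begin{algo}\label{a2}
The input is $\epsilon$. Start with the coarsest dyadic partition of $[-\sqrt r,\sqrt r]^p$ into equal cubes whose half-diagonal $\rho$ satisfies $b\rho^2\le A/2$. Repeat:
\begin{enumerate}
\item Discard each cube whose center $z$ has $\operatorname{rank}z<r$ or $F^z(\pol(z))>E$.
\item For each remaining center $z$, run Algorithm \ref{a1} with $G=F^z$, $X_0=\pol(z)$ and $\eta=b\rho^2/(1+\beta)$. Denote its output by $X_z$. Put $a_z=F^z(X_z)$ and $a=\min_z a_z$.
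\item If $2b\rho^2\le\epsilon$, return an $X_z$ with $a_z=a$.
\item Keep only the cubes with $a_z\le a+2b\rho^2$. Split each into $2^p$ equal cubes, and halve $\rho$.
\end{enumerate}
\end{algo}

The next lemma shows that no line search is needed and that the multipliers are bounded.

\begin{lemma}\label{l31}
Suppose $X\in\M$ and $G(X)\le E$. Then:
\begin{enumerate}
\item[(1)] $G(\pol(X+V))\le\phi_X(V)$ for all $V\in{\rm T}_X\M$;
\item[(2)] $D(X)\le G(X)-\min_\M G\le\bar E$;
\item[(3)] every $\Lambda$ in \eqref{kkt} satisfies $\|\Lambda\|_2+1+A/2\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{basic}, $\|X\|_L^2+\theta b\|PX-z\|^2\le\bar E$. Hence
\[
\|\nabla\psi(X)\|\le A+1+2\sqrt{b\bar E}\le8\bar E\le b .
\]
The gradient of $\psi$ is $(A+2b)$-Lipschitz. In the notation of Lemma \ref{l21}, we obtain
\begin{align*}
\psi(X^+)&\le\psi(X)+\ip{\nabla\psi(X)}V+\big(\tfrac b2+2A+4b\big)\|V\|^2,\\
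h(X^+)&\le h(Y)+\tfrac A2\|V\|^2 .
\end{align*}
Adding $\|X^+\|_L^2\le\|Y\|_L^2$ and using $A\le b$ proves (1). Part (2) follows from (1) and $G\ge-A$.

For (3), take $Y=X+V_X$. By \eqref{D} and (2), $\|Y\|_L\le2\sqrt{\bar E}$. Multiply \eqref{kkt} by $X^T$ and take the symmetric part. The term containing $\beta$ vanishes, so
\[
\|\Lambda\|_2\le\|X\|_L\|Y\|_L+\tfrac12\big(\|\nabla\psi(X)\|+A\big)\le6.5\bar E .
\]
Since $1+A/2\le1.5\bar E$, the claim follows.
\end{proof}

\subsection{Solving the Subproblem on a Grid}

In this subsection $L$, $g$ and $h$ are given by \eqref{cmp}, and $0<\eta\le1$. We first treat a single column without constraints.

\begin{lemma}\label{l32}
Let $q\in\R^n$ satisfy $\|q\|=O(1)$. The function
\[
y^T(L+\beta I)y-q^Ty+\mu n^{-1/2}\|y\|_1
\]
can be minimized to additive accuracy $\eta$ in $O(n\log^2(n/\eta))$ operations.
\end{lemma}

\begin{proof}
The minimizer lies in $[-R,R]^n$ for some $R=O(1)$. After division by $m^2$, the function has the form
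\begin{equation}\label{std}
\Psi(y)=\En_m(y)+\sum_x\chi_x(y_x),
\end{equation}
where $\Psi(0)-\min\Psi=O(1)$. The required accuracy becomes $\eta/m^2$. We consider $d=1$ first, and then treat $d\ge2$ in three further parts.

\medskip\noindent\emph{Part (1): $d=1$.}
Fix $y_0$ and define
\[
Q_1(t)=(t-y_0)^2+\chi_1(t),\qquad Q_i(t)=\chi_i(t)+\min_{t'}\{Q_{i-1}(t')+(t-t')^2\}.
\]
The graph of $\partial Q_i$ is a monotone polygonal curve with $O(i)$ vertices. The minimization over $t'$ acts on the graph of $\partial Q_{i-1}$ by the map $(t',u)\mapsto(t'+u/2,u)$. Adding $\chi_i$ cuts the curve at $t=0$, applies an invertible affine map to each half, and joins the halves by a vertical segment.

Store the vertices in a balanced search tree with pending affine maps at its nodes, as in \cite{act}. Each step then takes $O(\log n)$ operations. We obtain $y_{m-1}$ by minimizing $Q_{m-1}(t)+(t-y_0)^2$. The other entries are recovered by undoing the steps in reverse order, with one search per step. Thus $\Psi$ is minimized exactly for fixed $y_0$ in $O(n\log n)$ operations.

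The resulting value is convex in $y_0$ and bounded by $O(1)$ on $[-2R,2R]$. It is therefore $O(1)$-Lipschitz on $[-R,R]$. Ternary search with $O(\log(n/\eta))$ evaluations finishes this case.

\medskip\noindent\emph{Part (2): a splitting for $d\ge2$.}
Fix a power of two $s\ge54d$ that depends only on $d$. Put
\[
\kappa=9ds^3,\qquad T=3\kappa,\qquad \ell=\min\{s,m\},\qquad k=\min\{s^2,m\}.
\]
Partition the grid into large cubes of side $k$, and partition these into small cubes of side $\ell$. Consider splittings $e=u+w+c$, where $w$ is constant on small cubes and $c$ is constant on large cubes. Let $\hat c$ be the vector of values of $c$. Counting the edges between cubes gives
\[
\En_m(u)\le4d\|u\|^2,\qquad \En_m(w)\le\frac{4d}{\ell}\|w\|^2,\qquad \En_m(c)=k^{d-1}\En_{m/k}(\hat c).
\]
Hence every splitting satisfies
\begin{equation}\label{upper}
\En_m(e)\le M(u,w,c):=12d\|u\|^2+\frac{12d}{\ell}\|w\|^2+3\En_m(c).
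\end{equation}

Let $\Pi_t$ denote averaging over the cubes of side $t\in\{\ell,k\}$. We claim that
\[
\|e-\Pi_te\|^2\le\frac{t^2}4\En_m(e),\qquad \En_m(\Pi_te)\le t\,\En_m(e).
\]
The first bound holds because the graph Laplacian of such a cube has spectral gap $4\sin^2(\pi/(2t))\ge4/t^2$. For the second, let $S_a$ be the unit shift in direction $a$. Jensen's inequality and the triangle inequality give
\[
\En_m(\Pi_te)\le t^{-1}\sum_a\|S_a^te-e\|^2\le t\sum_a\|S_ae-e\|^2 .
\]
Consequently, the splitting $u=e-\Pi_\ell e$, $w=\Pi_\ell e-\Pi_ke$, $c=\Pi_ke$ satisfies
\begin{equation}\label{lower}
M(u,w,c)\le(3d\ell^2+3dk^2/\ell+3k)\,\En_m(e)\le\kappa\,\En_m(e).
\end{equation}

\medskip\noindent\emph{Part (3): one cycle.}
Fix an integer $J\ge1$. Consider any problem \eqref{std} on $[-R,R]^{m^d}$ whose functions $\chi_x$ are convex, continuous and piecewise quadratic with at most $2J+2$ pieces. Let $y^*$ be a minimizer and $\Psi^*=\Psi(y^*)$. By induction on $m$ we construct a \emph{cycle} $y\mapsto y^+$ such that
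\begin{equation}\label{cycle}
\Psi(y^+)-\Psi^*\le\Big(1-\frac1{4\kappa}\Big)(\Psi(y)-\Psi^*)+\zeta_mR^22^{-J},
\end{equation}
where $\zeta_m$ depends only on $m$ and $d$. For $m=1$ we minimize exactly, and $\zeta_1=0$.

For $m>1$, define
\[
\Theta(c)=\min_{u,w}\Big\{\ip{\nabla\En_m(y)}{e}+M(u,w,c)+\sum_x\big[\chi_x(y_x+e_x)-\chi_x(y_x)\big]\Big\},
\]
where $e=u+w+c$ and $y+e$ is restricted to the box. Clearly $\Theta(0)\le0$. By \eqref{upper}, the minimizing $e$ satisfies
\begin{equation}\label{desc}
\Psi(y+e)-\Psi(y)\le\Theta(c).
\end{equation}
Apply \eqref{lower} and the convexity of $\chi_x$ to $e^\circ=(y^*-y)/\kappa$. For $c^\circ=\Pi_ke^\circ$ this yields
\begin{equation}\label{good}
\Theta(c^\circ)\le-(\Psi(y)-\Psi^*)/\kappa,\qquad \|c^\circ\|_\infty\le R .
\end{equation}

The minimization in $\Theta$ separates over the large cubes $B$:
\[
\Theta(c)=3k^{d-1}\En_{m/k}(\hat c)+\sum_B\vartheta_B(\hat c_B).
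\]
Here $\vartheta_B(t)$ is the sum, over the small cubes $B'\subset B$, of
\[
\min_{t'}\Big\{12d\ell^{d-1}(t'-t)^2+\sum_{x\in B'}\ \min_{|y_x+e_x|\le R}\big[12d(e_x-t')^2+\bar\chi_x(e_x)\big]\Big\},
\]
with $\bar\chi_x(e_x)=(\nabla\En_m(y))_xe_x+\chi_x(y_x+e_x)-\chi_x(y_x)$. Thus $\vartheta_B$ is built from $O(1)$ scalar sums and Moreau envelopes. It is convex and piecewise quadratic with $O(J)$ pieces, and it can be computed in $O(J)$ operations. The optimal $t'$ is a convex combination of $t$ and the optimal $e_x\in[-2R,2R]$. Differentiating the envelope therefore gives $|\vartheta_B'|\le CR$ on $[-R,R]$, with $C=C(d)$.

We now compress $\vartheta_B$. Let $\tilde\vartheta_B$ be its piecewise linear interpolant at the nodes $0$ and $\pm2^{-j}R$, $0\le j\le J$. Let $\tilde\Theta$ be the resulting function. Then $\Theta\le\tilde\Theta$ on the box and $\tilde\Theta(0)=\Theta(0)$. We also have
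\begin{equation}\label{comp}
\tilde\vartheta_B(t/2)\le\tfrac12\vartheta_B(0)+\tfrac12\vartheta_B(t)+CR^22^{-J}\qquad(|t|\le R).
\end{equation}
To see this, subtract a constant so that $\vartheta_B(0)=0$. If $|t|<2^{-J}R$, the Lipschitz bound suffices. Otherwise some node $t_0$ lies between $t/2$ and $t$, and convexity gives
\[
\tilde\vartheta_B(t/2)\le\frac{t}{2t_0}\vartheta_B(t_0)\le\frac12\vartheta_B(t).
\]
Summing \eqref{comp} over $B$, and using the convexity of the quadratic term, we obtain
\begin{equation}\label{comp2}
\tilde\Theta(c^\circ/2)\le\tfrac12\Theta(0)+\tfrac12\Theta(c^\circ)+Cm^dR^22^{-J}.
\end{equation}

The function $\tilde\Theta/(3k^{d-1})$ defines a problem of the same class on the grid of side $m/k$. Apply $T$ cycles to it, starting from $0$, and call the result $c$. Since $(1-1/(4\kappa))^T\le1/2$, the induction hypothesis gives
\[
\tilde\Theta(c)\le\tfrac12\Theta(0)+\tfrac12\tilde\Theta(c^\circ/2)+3k^{d-1}T\zeta_{m/k}R^22^{-J}.
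\]
Put $\zeta_m=3k^{d-1}T\zeta_{m/k}+Cm^d$. By \eqref{comp2} and $\Theta(0)\le0$,
\[
\Theta(c)\le\tfrac14\Theta(c^\circ)+\zeta_mR^22^{-J}.
\]
Let $y^+=y+e$, where $e$ attains $\Theta(c)$. Now \eqref{cycle} follows from \eqref{desc} and \eqref{good}.

\medskip\noindent\emph{Part (4): the cost.}
The recursion has depth $O(\log m)$, so $\zeta_m\le m^{O(1)}$. The cost $\tau(m)$ of a cycle is $O(J)$ for $m<s^2$. For $m\ge s^2$ it satisfies
\[
\tau(m)\le T\tau(m/s^2)+O(m^dJ).
\]
Since $d\ge2$, we have $T=27ds^3\le s^{2d}/2$. Hence $\tau(m)=O(m^dJ)$. By \eqref{cycle}, it suffices to take $J=O(\log(n/\eta))$ and to run $O(\log(n/\eta))$ cycles from $y=0$.
\end{proof}

\begin{lemma}\label{l33}
For the CM problem, one iteration of Algorithm \ref{a1} at a point $X$ with $G(X)\le E$ takes $O(n\log^3(n/\eta))$ operations.
\end{lemma}

\begin{proof}
Evaluating $G$, $\nabla\psi$ and the retraction takes $O(n)$ operations. For step 1, define
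\[
\mathcal L(V,\Lambda)=\phi_X(V)-2\ip{X\Lambda}V,\qquad \omega(\Lambda)=\min_{V\in\R^{n\times r}}\mathcal L(V,\Lambda).
\]
By \eqref{kkt} and Lemma \ref{l31}, the concave function $\omega$ attains its maximum $\omega^*=\phi_X(V_X)$ in the ball $\|\Lambda\|\le b\sqrt r$ of symmetric matrices. On this ball, the minimization over $Y=X+V$ splits into $r$ problems covered by Lemma \ref{l32}. Their solutions have norm $O(1)$, so $\omega$ is $O(1)$-Lipschitz there.

Fix $\eta'>0$. For a query $\Lambda_i$, Lemma \ref{l32} provides $V_i$ with $\mathcal L(V_i,\Lambda_i)\le\omega(\Lambda_i)+\eta'$. The affine function $\mathcal L(V_i,\cdot)$ majorizes $\omega$. We use its slope as the cut in the ellipsoid method \cite{nes}. This cut discards only points with $\omega\le\mathcal L(V_i,\Lambda_i)$. A zero slope gives $\mathcal L(V_i,\Lambda_i)\ge\omega^*$ at once.

The set $\{\omega\ge\omega^*-\eta'\}$ contains a copy of the ball shrunk by a factor of order $\eta'$, and the volume of the ellipsoid decreases geometrically. After $O(\log(1/\eta'))$ steps, some point of this set has therefore been discarded. The query with the largest $\mathcal L(V_i,\Lambda_i)$ then satisfies $\omega(\Lambda_i)\ge\omega^*-2\eta'$.

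Since $\mathcal L(V_X,\Lambda_i)=\omega^*$, both $V_i$ and $V_X$ minimize $\mathcal L(\cdot,\Lambda_i)$ to accuracy $2\eta'$. Strong convexity gives $\|V_i-V_X\|\le3\sqrt{\eta'}$. Projecting $V_i$ onto ${\rm T}_X\M$ does not increase this distance. Finally, $\phi_X$ is $O(m^2)$-Lipschitz on bounded sets. It therefore suffices to take $\eta'$ equal to a small constant times $(\eta/m^2)^2$.
\end{proof}

\section{Convergence Analysis of the Algorithms}\label{s4}

This section concerns the general problem \eqref{prob} under Assumption \ref{ass}. None of its bounds depends on $n$ or $\|L\|_2$.

\subsection{Convergence to Stationary Points}

If Algorithm \ref{a1} stops at $X_k$, then $D(X_k)\le\eta$. Otherwise, $G(X_k)-\phi_{X_k}(V_k)$ exceeds $\eta/2$ and is at least $D(X_k)-\eta/2$. By Lemma \ref{l31} and induction, all iterates satisfy $G(X_k)\le E$, and every nonterminal iteration satisfies
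\begin{equation}\label{dec}
D(X_k)>\eta/2,\qquad G(X_k)-G(X_{k+1})\ge\tfrac12\max\{\eta,D(X_k)\}.
\end{equation}

\begin{theorem}\label{t41}
Suppose Assumption \ref{ass} holds and $F(X_0)\le E$. Algorithm \ref{a1} with $G=F$ and $\eta=\epsilon^2$ returns an $\epsilon$-stationary point after at most $1+2\bar E/\epsilon^2$ iterations.
\end{theorem}

\begin{proof}
Sum \eqref{dec} and use $F(X_0)-F^*\le\bar E$.
\end{proof}

The remaining results rest on the following inequality. It shows that one subproblem gives a lower bound for $G$ on the \emph{whole} manifold, and that all nonconvexity is confined to the range of $P$.

\begin{lemma}\label{l41}
If $X\in\M$ and $G(X)\le E$, then for all $Z\in\M$,
\begin{equation}\label{key}
G(Z)\ge G(X)-(1+\beta)D(X)-(1-\theta)\,b\,\|P(Z-X)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V_X$, $Y=X+V$ and $U=Z-X$. With $\Xi$ as in \eqref{kkt}, we have
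\begin{align*}
\|Z\|_L^2+h(Z)&\ge\|Y\|_L^2+h(Y)+\ip{2LY+\Xi}{U-V}+\|U-V\|_L^2,\\
\psi(Z)&\ge\psi(X)+\ip{\nabla\psi(X)}U-\tfrac A2\|U\|^2+\theta b\|PU\|^2 .
\end{align*}
Adding these and using \eqref{kkt} gives
\begin{equation}\label{sum}
\begin{split}
G(Z)\ge{}&\phi_X(V)-\beta\|V\|^2+\ip{2X\Lambda-2\beta V}{U-V}\\
&+\|U-V\|_L^2-\tfrac A2\|U\|^2+\theta b\|PU\|^2 .
\end{split}
\end{equation}
Since $X,Z\in\M$, we have $X^TU+U^TX=-U^TU$. As $V$ is tangent, it follows that
\[
\ip{2X\Lambda}{U-V}=-\ip\Lambda{U^TU}\ge-\|\Lambda\|_2\|U\|^2 .
\]
Moreover,
\begin{align*}
-\beta\|V\|^2-2\beta\ip V{U-V}&\ge-\beta^2\|V\|^2-\|U\|^2,\\
\|U-V\|_L^2\ge\tfrac12\|U\|_L^2-\|V\|_L^2&\ge b\|(I-P)U\|^2-\|V\|_L^2 .
\end{align*}
By \eqref{D}, $\beta^2\|V\|^2+\|V\|_L^2\le\beta D(X)$. Substituting these bounds into \eqref{sum} and using Lemma \ref{l31}(3), we obtain
\[
G(Z)\ge G(X)-(1+\beta)D(X)-b\|U\|^2+b\|(I-P)U\|^2+\theta b\|PU\|^2 .
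\]
This is \eqref{key}.
\end{proof}

\begin{corollary}\label{c41}
Let $G=F^z$, $F^z(X_0)\le E$ and $\eta\le1$. Algorithm \ref{a1} stops after $O(\log(2/\eta))$ iterations, at a point $X$ with $F^z(X)\le\min_\M F^z+(1+\beta)\eta$.
\end{corollary}

\begin{proof}
Put $\Delta_k=F^z(X_k)-\min_\M F^z$. Lemmas \ref{l31} and \ref{l41} give
\[
D(X_k)\le\Delta_k\le(1+\beta)D(X_k).
\]
By \eqref{dec}, a nonterminal iteration has $\Delta_k>\eta/2$ and $\Delta_{k+1}\le(1-\frac1{2+2\beta})\Delta_k$. Since $\Delta_0\le\bar E$, the iteration bound follows. At termination $D(X_k)\le\eta$, which gives the accuracy.
\end{proof}

\subsection{Logarithmic Complexity under a Random Perturbation}

We write $F_W$ to show the dependence on $W$. For $\delta>0$, let $\mathcal S(W,\delta)$ be the set of all $X\in\M$ such that
\begin{equation}\label{S}
F_W(Z)\ge F_W(X)-b\big(\delta^2+\|P(Z-X)\|^2\big)\qquad\text{for all }Z\in\M .
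\end{equation}
This set contains the nearly optimal points. By Lemma \ref{l41}, it also contains the nearly stationary points of energy at most $E$.

\begin{lemma}\label{l42}
Let $W$ be $\sigma$-random and $\delta>0$. There is a random variable $N$ with
\[
\mathbb EN\le\big(1+40b(\sqrt r+1)/\sigma\big)^p
\]
such that $\mathcal S(W,\delta)$ is a union of at most $N$ classes, and $\|P(X-X')\|\le2\delta$ whenever $X$ and $X'$ lie in the same class.
\end{lemma}

\begin{proof}
Give $X\in\mathcal S(W,\delta)$ the label $PX+W/(8b)$. All labels lie in the ball of radius $\sqrt r+1$ in $\W$. Partition this ball, independently of $W$, into at most $(1+4(\sqrt r+1)/\delta)^p$ cells of diameter at most $\delta$. A class consists of the points whose labels lie in one cell.

Suppose that $X\in\mathcal S(W,\delta)$ and $X'\in\mathcal S(W',\delta)$ have labels in the same cell. Put $u=P(X-X')$ and $w=(W-W')/(8b)$. Add \eqref{S} for $(W,X)$ with $Z=X'$ to \eqref{S} for $(W',X')$ with $Z=X$. Since $W-W'\in\W$, the result is
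\[
8b\ip wu\ge-2b(\delta^2+\|u\|^2).
\]
Therefore
\[
\delta^2\ge\|u+w\|^2\ge\tfrac12\|u\|^2+\|w\|^2-\tfrac12\delta^2 .
\]
It follows that $\|u\|\le2\delta$ and $\|W-W'\|\le10b\delta$.

The case $W=W'$ gives the bound within a class. The general case shows that all $W$ for which a given cell contains a label lie in one ball of radius $10b\delta$. Let $N$ be the sum of the indicator functions of these balls. Then
\[
\mathbb EN\le\big(1+4(\sqrt r+1)/\delta\big)^p\,\min\{1,10b\delta/\sigma\}^p,
\]
which implies the stated bound.
\end{proof}

\begin{theorem}\label{t42}
Suppose Assumption \ref{ass} holds, $W$ is $\sigma$-random, and $F(X_0)\le E$. The point $X_0$ may depend on $W$. Algorithm \ref{a1} with $G=F$ and $\eta=\epsilon^2$ returns an $\epsilon$-stationary point after $O(\sigma^{-p}\log(1/\epsilon))$ iterations in expectation.
\end{theorem}

\begin{proof}
Fix $\Delta>0$ and put $\delta^2=(1+\beta)\Delta/b$. Consider the nonterminal iterations with $\Delta/2<D(X_k)\le\Delta$. By Lemma \ref{l41}, their iterates belong to $\mathcal S(W,\delta)$.

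By \eqref{S}, the values of $F$ on one class of Lemma \ref{l42} differ by at most $5b\delta^2=5(1+\beta)\Delta$. By \eqref{dec}, $F(X_k)$ never increases, and each iteration under consideration lowers it by at least $\Delta/4$. Hence one class contains at most $20(1+\beta)+1$ of these iterates. Their expected number is therefore $O(\sigma^{-p})$, uniformly in $\Delta$.

Every nonterminal iteration has $\epsilon^2/2<D(X_k)\le\bar E$. This range is covered by $O(\log(1/\epsilon))$ intervals $(\Delta/2,\Delta]$.
\end{proof}

\subsection{Global Minimization}

\begin{theorem}\label{t43}
Suppose Assumption \ref{ass} holds. For every $W\in\W$ with $\|W\|\le1$, Algorithm \ref{a2} returns $X\in\M$ with $F(X)\le F^*+\epsilon$. The total number of iterations of Algorithm \ref{a1} is $O(\epsilon^{-p/2}\log(1/\epsilon))$. If $W$ is $\sigma$-random, the expectation of this number is $O(\sigma^{-p}\log^2(1/\epsilon))$.
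\end{theorem}

\begin{proof}
Let $X^*$ be a global minimizer. We first show that a cube containing $PX^*$ is never discarded. Let $z$ be its center.

By \eqref{basic}, $\|X^*\|_L^2\le5A$. Hence $\|(I-P)X^*\|^2\le5A/(2b)$, and
\[
\|z-X^*\|^2\le\rho^2+\frac{5A}{2b}\le\frac{3A}b<1 .
\]
So $z$ has full column rank. The point $X_0=\pol(z)$ belongs to $\W$ and satisfies $b\|X_0-z\|^2\le3A$. Since $\|\cdot\|_L\le\sqrt{2b}\,\|\cdot\|$ on $\W$,
\[
\|X_0\|_L\le\|PX^*\|_L+\sqrt{2b}\,\big(\rho+\|X_0-z\|\big)\le(\sqrt5+1+\sqrt6)\sqrt A\le\sqrt{33A}.
\]
Thus $F^z(X_0)\le39A\le E$, and the cube passes step 1.

By Corollary \ref{c41},
\[
a_z\le F^z(X^*)+b\rho^2\le F^*+2b\rho^2 .
\]
Every anchored objective dominates $F$, so $a\ge F^*$. The cube therefore passes step 4. We have also shown that $a\le F^*+2b\rho^2$ in every round, which proves the accuracy of the output.

There are $O(\log(1/\epsilon))$ rounds, and $\rho^2$ is always at least a constant multiple of $\epsilon$. By Corollary \ref{c41}, each cube needs $O(\log(1/\epsilon))$ iterations. A round has $O(\rho^{-p})$ cubes, and summing this geometric series gives the worst-case bound.

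Finally, any cube kept in step 4 satisfies
\[
F(X_z)+b\|PX_z-z\|^2\le F^*+4b\rho^2 .
\]
Hence $X_z\in\mathcal S(W,2\rho)$ and $\|PX_z-z\|\le2\rho$. The centers whose points $X_z$ lie in one class of Lemma \ref{l42} are thus contained in a ball of radius $6\rho$. Such a ball contains $O(1)$ centers. So each round keeps $O(\sigma^{-p})$ cubes in expectation, and the last claim follows.
\end{proof}

\section{The CM Problem}\label{s5}

\subsection{Total Cost}

\begin{theorem}\label{t51}
Consider the CM problem \eqref{cmp} with $d,r,\mu,\bar v$ and $E$ fixed. Then $p$ is bounded independently of $n$, and the following bounds hold with constants independent of $n$, $\epsilon$, $\sigma$ and the potential.
\begin{enumerate}
\item[(1)] From any $X_0\in\M$ with $F(X_0)\le E$, Algorithm \ref{a1} finds an $\epsilon$-stationary point in $O(n\epsilon^{-2}\log^3(n/\epsilon))$ operations. If $W$ is $\sigma$-random, the expected cost is $O(\sigma^{-p}n\log^4(n/\epsilon))$.
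\item[(2)] Algorithm \ref{a2} finds $X\in\M$ with $F(X)\le F^*+\epsilon$ in $O(n\epsilon^{-p/2}\log^4(n/\epsilon))$ operations. If $W$ is $\sigma$-random, the expected cost is $O(\sigma^{-p}n\log^5(n/\epsilon))$.
\end{enumerate}
The worst-case bounds include $W=0$. In the bounds on expected cost, $F$ and $F^*$ refer to the perturbed problem.
\end{theorem}

\begin{proof}
By section \ref{s2}, $A$ and $K$ are bounded uniformly in $n$, and $\W$ has an explicit Fourier basis. Combine Lemma \ref{l33} with Theorems \ref{t41}, \ref{t42} and \ref{t43}.
\end{proof}

For each fixed frequency, the eigenvalue in \eqref{eig} is nondecreasing in $m$. So for all $m$ beyond some $m_0$, the space $\W$ is spanned by the same frequencies. A perturbation can then be specified on all these grids by one coefficient vector in $\R^p$.

\begin{corollary}
In the setting of Theorem \ref{t51}, fix a potential on each grid. For almost every coefficient vector $W$ in the unit ball of $\R^p$, there is $C(W)$ such that Algorithm \ref{a2} takes at most $C(W)\,n\log^8(n/\epsilon)$ operations, for all $m=2^j\ge m_0$ and all $\epsilon=2^{-i}$, $i\ge1$.
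\end{corollary}

\begin{proof}
Let $C_{ij}(W)$ be the cost divided by $n$. By Theorem \ref{t51} with $\sigma=1$, the sum $\sum_{i,j}(i+j)^{-8}C_{ij}(W)$ has finite expectation. It is therefore finite almost everywhere.
\end{proof}

\subsection{A Lower Bound for Diagonal Metrics}

\begin{definition}
A sequence $\{X_k\}\subset\M$ is generated by a \emph{diagonal method} if $F(X_k)\le F(X_0)$ and
\[
X_{k+1}=(X_k+\alpha_kV_k)S_k
\]
for all $k$. Here $\alpha_k\in\R$, $S_k\in\R^{r\times r}$, and $V_k$ solves \eqref{general} with $\ip V{\mathcal B_kV}=\sum_{x,j}\omega^{(k)}_{xj}V_{xj}^2$ for some positive weights $\omega^{(k)}_{xj}$.
\end{definition}

The weights and stepsizes may be chosen in any way. The definition covers ManPG and ManPQN with the polar or QR retraction, under monotone line search or the nonmonotone line search of \cite{wy}.

\begin{theorem}\label{t52}
Consider the CM problem \eqref{cmp} with $d,r,\mu,\bar v$ fixed. Let $E$ be sufficiently large in terms of $A$, and let $\|W\|\le\min\{1,\mu/\sqrt K\}$. For all sufficiently large $m$, there is $X_0\in\M$ with $F(X_0)\le E$ such that every diagonal method started at $X_0$ satisfies
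\[
F(X_k)-F^*\ge D(X_k)\ge\frac1{40b}\qquad\text{for all }k\le\frac{n^{1/d}}{16(A+3)} .
\]
\end{theorem}

\begin{proof}
Put $\gamma=1/(4A+12)$. Choose $r$ disjoint intervals of equal length, as long as possible, among $\lfloor\gamma m/2\rfloor$ consecutive values of the first grid coordinate. Let the columns of $X_0$ be normalized tent functions of that coordinate, supported on these intervals. For large $m$, $F(X_0)$ is bounded in terms of $A$ alone. We take $E$ at least as large as this bound.

Suppose the rows of $X_k$ at $x$ and at all neighbors of $x$ are zero. Row $x$ of any normal vector $X_k\Lambda$ is then zero as well. The optimality condition of \eqref{general} at the entry $(x,j)$ becomes
\[
W_{xj}\in\omega^{(k)}_{xj}(V_k)_{xj}+\mu n^{-1/2}\,\partial|\cdot|\big((V_k)_{xj}\big).
\]
By \eqref{small}, $|W_{xj}|\le\mu n^{-1/2}$, so $(V_k)_{xj}=0$. The row support therefore grows by at most one grid layer per iteration. For $k\le\gamma m/4$, it meets at most $\gamma m$ values of the first coordinate.

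It remains to show that such a point $X=X_k$ is far from stationary. Suppose that $\|V_X\|\le1/(16b)$. Let $q$ be a unit eigenvector of $\Lambda$ in \eqref{kkt}, with eigenvalue $\lambda$. By Lemma \ref{l31}, $|\lambda|\le b$. Put $u=Xq$ and $y=u+V_Xq$. Multiplying \eqref{kkt} by $q$ gives
\[
\|(L-\lambda I)y\|\le\tfrac12\|\nabla\psi(X)+\Xi\|+(\beta+b)\|V_X\|\le A+1 .
\]
Let $Q$ be the spectral projector of $L$ for the interval with center $\lambda$ and radius $4(A+1)$. Then $\|(I-Q)y\|\le1/4$.

Fix all frequencies except $\xi_1$. For $0\le\xi_1<m/2$, the eigenvalues at $\xi_1$ and $\xi_1+1$ differ by
\[
4m^2\sin(\pi/m)\sin\big(\pi(2\xi_1+1)/m\big)\ge16 .
\]
So at most $A+3$ values of $\xi_1$, counting both signs, contribute to $Q$. By the support property and the Cauchy--Schwarz inequality, each of them carries at most a fraction $\gamma$ of $\sum_{\xi_1}|\hat u(\xi)|^2$. Summing over the remaining frequencies gives $\|Qu\|^2\le\gamma(A+3)=1/4$. Hence
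\[
1=\|u\|\le\|Qu\|+\|(I-Q)y\|+\|V_X\|\le\frac12+\frac14+\frac1{16b}<1,
\]
a contradiction.

Thus $D(X_k)\ge\beta/(16b)^2\ge1/(40b)$ by \eqref{D}. Lemma \ref{l31}(2) gives $F(X_k)-F^*\ge D(X_k)$.
\end{proof}

\begin{remark}
From the same initial point, Algorithm \ref{a1} reaches $D<1/(40b)$ in $O(1)$ iterations. Theorem \ref{t52} does not contradict \cite[Table 1]{wy}. Those experiments use randomly generated instances, an $\ell_1$ weight without the factor $n^{-1/2}$, and a stopping test that depends on the metric. The theorem shows that no mesh-independent guarantee for ManPQN on \eqref{cmp} can hold for all initial points of bounded energy.
\end{remark}

\section{Conclusion and Future Work}\label{s6}

For the CM problem on periodic dyadic grids with fixed continuum parameters, the choice of metric decides whether the iteration count can be bounded independently of the mesh. Diagonal metrics cannot give such a bound. The metric $2(L+\beta I)$ does, and its subproblems can be solved in nearly linear time. Because the nonconvexity is confined to boundedly many directions, the same iteration also yields global minimization. After a small random perturbation, the expected cost is nearly linear in $n$ and polylogarithmic in $1/\epsilon$.

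We have not proved a polylogarithmic dependence on $1/\epsilon$ for $W=0$, and it remains open whether a random potential can replace the linear perturbation. The case where $r$ or $\mu$ grows with $n$ is not covered. Finally, the block size in Lemma \ref{l32} was chosen to keep the proof short and is too large for practical use when $d\ge2$. Theorems \ref{t41}--\ref{t43} apply with any subproblem solver that meets the tolerance, so combining them with standard multigrid solvers is a natural next step.

\end{document}
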